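# DENSE MINIMIZERS OF EMPIRICAL RISK IN INVERSE PROBLEMS: A SHARP THRESHOLD FOR $B^\alpha_{2,\infty}$ BALLS IN PERIODIC DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to constants, the maximal $L_2$-risk of the empirical risk minimizer over a ball of $B^\alpha_{2,\infty}(\mathbb T^d)$ in deconvolution with degree of ill-posedness $\beta$, both for i.i.d. samples and in white noise. The ball is defined by differences of order $r>\alpha$, and the minimization runs over its trigonometric polynomials of an arbitrarily high degree $N$. If $2\alpha+2\beta+d\le 4r$, the minimax rate is attained for all $N$ above the usual cut-off, even if the entropy integral diverges. Otherwise it is attained only if $N$ has the order of that cut-off. In white noise we also relax the entropy condition for a family of symmetric convex classes. For balls of $B^\alpha_{p,\infty}$ with $2\le p\le\infty$, $\alpha>\beta$ and $r>\beta+d/2$, this gives the minimax rate on every smaller concentric ball.

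**Keywords:** inverse problem, empirical risk minimization, Besov space, modulus of smoothness.

**Mathematics Subject Classification:** 62G07, 62G20.

## 1. INTRODUCTION

Let $f$ be an unknown function on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $A:L_2(\mathbb T^d)\to L_2(\mathcal Y)$ be an injective linear operator. In the *density model* one observes an i.i.d. sample $Y_1,\dots,Y_n$ with density $Af$. In the *white noise model* one observes $dY=Af\,dy+n^{-1/2}dW$. With $Q=(A^{-1})^*$, the empirical risk of Klemelä and Mammen [7] is, respectively,
$$\gamma_n(g)=\|g\|_2^2-\frac2n\sum_{i=1}^n(Qg)(Y_i)\qquad\text{or}\qquad\gamma_n(g)=\|g\|_2^2-2\int Qg\,dY .$$
Its mean is $\|g-f\|_2^2-\|f\|_2^2$. If $f$ lies in a known class $\mathcal F$, one may minimize $\gamma_n$ over a suitably coarse net in $\mathcal F$, or over $\mathcal F$ itself. The second estimator is called the dense minimizer. We ask when the regularization provided by the net is needed.

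Suppose that the $\delta$-entropy of $\mathcal F$ is of order $\delta^{-b}$ and that the norm of $Q$ on $\delta$-nets is of order $\delta^{-a}$. The results of [7] on dense minimizers require a convergent entropy integral, that is, $a+b/2<1$. For smoothness $\alpha$ and degree of ill-posedness $\beta$ this reads
$$\alpha>\beta+d/2. \tag{1.1}$$
In the density model they also require $Q$ to preserve positivity. Podlewski and Szkutnik [16] pointed out gaps in the proof for that model and closed them under an additional assumption of local finite-dimensionality. Their examples are subsets of $B^\alpha_{p,\infty}$, $p\ge2$, on which the Besov and $L_2$ distances are comparable. A whole Besov ball is not of this type.

For direct problems, condition (1.1) goes back to Birgé and Massart [1], who showed that minimum contrast estimators can be suboptimal when it fails. Suboptimality is now known for convex and Lipschitz regression in high dimensions [9, 19]. Optimality in spite of a divergent entropy integral is known for certain shape-constrained and set-structured classes [5, 8] and for hyperrectangles [17]. All these results concern direct observations.

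We study whole Besov balls, defined by the modulus of smoothness of an integer order $r>\alpha$. The choice in [16] is $r=[\alpha]+1$. When (1.1) fails, $\gamma_n$ need not be bounded below on the ball. We therefore minimize over the trigonometric polynomials of degree at most $N$ in the ball and let $N$ be arbitrarily large. For $p=2$ and convolution operators, Theorem 2.1 gives the exact order of the maximal risk for all $n$ and $N$, in both models. It shows that the discretization needs no tuning if and only if
$$2\alpha+2\beta+d\le4r. \tag{1.2}$$
Different values of $r$ give equivalent norms, so the exponents $a$ and $b$ cannot detect this threshold. Moreover, (1.2) can always be met by increasing $r$.

For other classes we prove, in white noise, a theorem in which $a+b/2<1$ is replaced with $a+b/2<1+\kappa$. The class must be convex and symmetric, and $\kappa$ measures how little of the fine-scale constraints is used up by a smooth approximation of $f$. For Besov balls with $2\le p\le\infty$ and $\alpha>\beta$, and for $f$ in a smaller concentric ball, the condition becomes $r>\beta+d/2$.

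Both theorems are proved in Section 2. Section 3 treats Besov balls with general $p$ and gives examples.

## 2. RESULTS

Let $e_k(x)=\exp(2\pi ik\cdot x)$ for $k\in\mathbb Z^d$, and let $g_k$ denote the Fourier coefficients of $g$. Write $V_l$ for the space of real trigonometric polynomials with frequencies $|k|\le l$, where $|\cdot|$ is the Euclidean norm. Put $\Delta_tg=g(\cdot+t)-g$. For $2\le p\le\infty$, $L>0$ and an integer $r>\alpha>0$, define
$$\mathcal F_p(L)=\Big\{g\in L_p(\mathbb T^d):\ \int g=1,\quad \|\Delta_t^rg\|_p\le L|t|^\alpha\ \text{ for all }t\in\mathbb R^d\Big\}.$$
By periodicity, only $|t|\le\sqrt d$ matters. The set $\mathcal F^0=\mathcal F_p(L)-1$ is convex and symmetric.

For $N\ge1$, let $\hat f_N$ be the minimizer of $\gamma_n$ over $\mathcal F_p(L)\cap V_N$. It is not required to be nonnegative. By strong convexity, a minimizer up to precision $\epsilon_n$ lies within $\sqrt{\epsilon_n}$ of $\hat f_N$, so we consider exact minimizers only.

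We call $A$ a *convolution of degree* $\beta\ge0$ if it is the convolution with a probability measure on $\mathbb T^d$ whose Fourier coefficients satisfy
$$B^{-1}|k|^{-\beta}\le|A_k|\le B|k|^{-\beta},\qquad k\neq0. \tag{2.1}$$
We use the notation
$$s=\beta+d/2,\qquad \nu=2\alpha+2\beta+d,\qquad m_n=n^{1/\nu}.$$
Positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or $f$.

We recall some standard inequalities (see [4, Ch. 7] and [15]). Let $S_l$ be the Fourier multiplier $\chi(k/l)$, where $\chi$ is smooth and even, equals one on $\{|x|\le1/2\}$ and vanishes outside the unit ball. Bernstein's inequality gives
$$\|\Delta^r_tv\|_p\le\min\{2,2\pi l|t|\}^r\|v\|_p\le C(l|t|)^\alpha\|v\|_p,\qquad v\in V_l. \tag{2.2}$$
Jackson's inequality, and (2.2) summed over dyadic blocks, give
$$\|v-S_lv\|_p\le Cl^{-\alpha},\qquad\|\Delta_t^rS_lv\|_p\le C|t|^rl^{r-\alpha} \tag{2.3}$$
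for $v\in\mathcal F^0$ and $l>0$. Consequently, for such $v$ and $l$ and any fixed $q>\alpha$,
$$\sum_{|k|>l}|v_k|^2\le Cl^{-2\alpha},\qquad\sum_{|k|\le l}|k|^{2q}|v_k|^2\le Cl^{2q-2\alpha}. \tag{2.4}$$

**Theorem 2.1.** *Assume that:*

1. *$A$ is a convolution of degree $\beta\ge0$.*
2. *$p=2$ and $r>\alpha>0$.*
3. *Either the white noise model holds and $f$ ranges over $\mathcal F_2(L)$, or the density model holds and $f$ ranges over the nonnegative elements of $\mathcal F_2(L)$.*

*Then, uniformly in $n\ge1$ and $N\ge1$,*
$$\sup_f\mathbb E\|\hat f_N-f\|_2^2\asymp\min\Big\{1,\ N^{-2\alpha}+n^{-2\alpha/\nu}+\Big(\frac{N^{\nu-4r}}n\Big)^{\alpha/(2r)}\Big\}. \tag{2.5}$$
*The minimax risk is of order $n^{-2\alpha/\nu}$. If $\nu\le4r$, then moreover*
$$\sup_f\mathbb E\sup_{N\ge m_n}\|\hat f_N-f\|_2^2\le Cn^{-2\alpha/\nu}. \tag{2.6}$$

The ball is compact in $L_2$, so $\hat f_N$ has limit points as $N\to\infty$. If $\nu\le4r$, each of them is rate-minimax by (2.6). If $\nu>4r$, then $\hat f_N$ is rate-minimax only for $N\asymp m_n$, and its maximal risk is bounded away from zero for $N\ge n^{1/(\nu-4r)}$.

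The threshold has a simple origin. The Lagrange multipliers of the constraints act as a Tikhonov penalty, whose symbol cannot grow faster than $|k|^{2r}$. To keep the noise inside the ball, the symbol has to reach about $n^{-1/2}|k|^{\alpha+s}$. If $\alpha+s>2r$, this forces oversmoothing at low frequencies. Penalties of high order are known to be harmless when their weight is properly tuned [14]. Here the weights are dictated by the constraints and the data.

*Proof of Theorem 2.1.* We use Lemmas 2.2 and 2.3 below. According to the model, put
$$U_k=\frac1n\sum_{i=1}^ne_{-k}(Y_i)-(Af)_k\qquad\text{or}\qquad U_k=n^{-1/2}\int e_{-k}\,dW .$$
Let $\xi_k=U_k/A_k$ and $X_k=f_k+\xi_k$. On $\mathcal F_p(L)\cap V_N$, the function $\gamma_n(g)$ equals $\sum_{0<|k|\le N}|g_k-X_k|^2$ plus a term free of $g$.

For every finite symmetric set $\Omega\subset\mathbb Z^d\setminus\{0\}$ we have
$$\mathbb E\Big(n\sum_{k\in\Omega}|U_k|^2-\#\Omega\Big)^2\le C\,\#\Omega. \tag{2.7}$$
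In white noise the left side is the variance of a chi-square variable. In the density model put $z_i=(e_{-k}(Y_i)-(Af)_k)_{k\in\Omega}$, so that
$$n\sum_{k\in\Omega}|U_k|^2=\frac1n\sum_i|z_i|^2+\frac1n\sum_{i\ne j}\langle z_i,z_j\rangle .$$
Since $\big||z_i|-\sqrt{\#\Omega}\big|\le\|Af\|_2\le C$, the first term is within $C\sqrt{\#\Omega}$ of $\#\Omega$. The variable $\langle z_i,z_j\rangle$ is the doubly centered version of $\sum_{k\in\Omega}e_k(Y_i-Y_j)$, and the density of $Y_i-Y_j$ is at most $\|Af\|_2^2$. Hence $\mathbb E\langle z_i,z_j\rangle^2\le C\#\Omega$. Distinct unordered pairs give uncorrelated variables, and (2.7) follows.

Define
$$Z(l)=\Big(\sum_{0<|k|\le l}|\xi_k|^2\Big)^{1/2},\qquad\Theta=\sup_{l\ge1}\sqrt n\,l^{-s}Z(l).$$
By (2.1), and by (2.7) applied to the sets $\{0<|k|\le2^j\}$,
$$\mathbb E\Theta^2\le C+C\sum_{j\ge0}2^{-jd/2}\le C. \tag{2.8}$$

For $1\le m\le N$, Lemma 2.2 gives
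$$\|\hat f_N-f\|_2\le Cm^{-\alpha}+C\Theta n^{-1/2}\max\{m^s,\ m^{2r-\alpha}N^{\alpha+s-2r}\}. \tag{2.9}$$
If $\nu\le4r$, the maximum equals $m^s$, and the choice $m=m_n$ proves (2.6).

In general, define $m_*$ by $m_*^{2r}=\sqrt n\,N^{2r-\alpha-s}$ and put $m=\min\{N,m_n,m_*\}$. The right side of (2.5) is of order $\min\{1,m^{-2\alpha}\}$. If $m\ge1$, then (2.9) is at most $C(1+\Theta)m^{-\alpha}$. If $m<1$, we use the boundedness of the ball. This proves the upper bound in (2.5).

Lemma 2.3(i) gives the minimax lower bound and the lower bounds for the first two summands in (2.5). If $\nu\le4r$, then $m_*$ is a weighted geometric mean of $m_n$ and $N$, so nothing more is needed. If $\nu>4r$, Lemma 2.3(ii) gives the third summand. □

Under (1.1), the series $\sum g_k\overline{X_k}$ converges uniformly on $\mathcal F_2(L)$, by (2.4) and (2.8). Fourier truncation maps this ball into itself. Hence $\hat f_N$ then converges to the minimizer over the whole ball, and (2.6) covers the dense minimizer exactly as defined in [7, 16].

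The main step is the following deterministic inequality. The noise enters it with the weight $l^{-(2r-\alpha)}$. The usual argument, which takes the supremum of the noise over the class, gives only the weight $l^{-\alpha}$.

**Lemma 2.2.** *Let $f\in\mathcal F_2(L)$, and let $X_k=f_k+\xi_k$ with arbitrary numbers $\xi_k=\overline{\xi_{-k}}$. Let $g$ minimize $\sum_{0<|k|\le N}|g_k-X_k|^2$ over $\mathcal F_2(L)\cap V_N$. Then, for $1\le m\le N$,*
$$\|g-f\|_2\le C\mathcal E,\qquad\text{where}\quad\mathcal E=m^{-\alpha}+\sup_{m\le l\le N}(m/l)^{2r-\alpha}Z(l),$$
*and $C$ depends only on $\alpha,r,d,L$.*

*Proof.* We may set $\xi_k=0$ for $|k|>N$. Then $Z(l)\le(l/m)^{2r-\alpha}\mathcal E$ for all $l\ge m$.

*Step 1: multipliers.* With $\lambda_t(k)=(2\sin\pi k\cdot t)^{2r}$, the constraints read
$$\sum_k\lambda_t(k)|g_k|^2\le L^2|t|^{2\alpha},\qquad 0<|t|\le\sqrt d.$$
Call $t$ *active* if equality holds. By (2.2) and $r>\alpha$, the constraints with sufficiently small $|t|$ hold throughout a neighborhood of $g$ in $V_N$. The remaining ones form a compact family, and the constant function satisfies them strictly. John's multiplier rule [6] therefore gives a finitely supported nonnegative measure $\mu$ on the active shifts such that
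$$X_k-g_k=\Lambda_kg_k\quad(0<|k|\le N),\qquad\Lambda_k=\int\lambda_t(k)\,d\mu(t). \tag{2.10}$$

We have $\lambda_t(k)\le\min\{4^r,(2\pi k\cdot t)^{2r}\}$. By (2.4), the frequencies with $|k|>K/|t|$ or $|k|\le1/(K|t|)$ contribute at most $C|t|^{2\alpha}(K^{-2\alpha}+K^{-2(r-\alpha)})$ to the constraint at $t$. Fix $K\ge2$ so that this is at most $L^2|t|^{2\alpha}/2$. For $j\in\mathbb Z$ put
$$l_j=2^jm,\qquad T_j=\{t:\tfrac12<l_j|t|\le1\},\qquad\Omega_j=\{k:l_j/K<|k|\le2Kl_j\}.$$
Every active $t\in T_j$ satisfies $\sum_{k\in\Omega_j}\lambda_t(k)|g_k|^2\ge cl_j^{-2\alpha}$. Integrating over $T_j$, and using (2.4) again, we obtain
$$c\,l_j^{-2\alpha}\mu(T_j)\le\sum_{k\in\Omega_j}|g_k|^2\int_{T_j}\lambda_t(k)\,d\mu(t),\qquad\sum_{k\in\Omega_j}|g_k|^2\le Cl_j^{-2\alpha}. \tag{2.11}$$
Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ comes from the sets $T_j$ with $j<0$, and $\Lambda''$ from those with $j\ge0$. Let $I=\{k:0<|k|\le\min(Km,N)\}$.

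*Step 2: long shifts.* Define $D\ge0$ by $D^2=\sum_{k\in I}|\Lambda'_kg_k|^2$. For $j<0$ we have $g_k=0$ on $\Omega_j\setminus I$, so (2.11) and the Cauchy–Schwarz inequality give $\mu(T_j)\le CDl_j^\alpha$. Summing over $j<0$, we get $\sup_k\Lambda'_k\le CDm^\alpha$.

The function $f$ satisfies all the constraints, and $\mu$ is carried by active shifts. Hence $\sum_k\Lambda_k'|f_k|^2\le\sum_k\Lambda'_k|g_k|^2$, and so
$$\sum_{k\in I}\Lambda_k'(|f_k|^2-|g_k|^2)\le\sum_{|k|>m}\Lambda'_k|g_k|^2\le CDm^{-\alpha}.$$
On the other hand, (2.10) gives, for $k\in I$,
$$|f_k|^2-|g_k|^2\ge2\,\mathrm{Re}\,\overline{g_k}(f_k-g_k)\ge2\Lambda'_k|g_k|^2-2|g_k||\xi_k|.$$
Therefore $2D^2-2DZ(Km)\le CDm^{-\alpha}$, which yields
$$D\le C\mathcal E. \tag{2.12}$$

*Step 3: short shifts.* Put
$$S=m^{\alpha-2r}\mathcal E,\qquad P=\int_{|t|\le1/m}|t|^{2r}d\mu(t).$$
We show that $P\le CS$. By (2.10), $\Lambda_k|g_k|^2\le|g_k||X_k|$. Hence, for $j\ge0$,
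$$\sum_{k\in\Omega_j}\Lambda_k|g_k|^2\le Cl_j^{-\alpha}\big(l_j^{-\alpha}+Z(2Kl_j)\big)\le Cl_j^{2r-2\alpha}S. \tag{2.13}$$
Define positive semidefinite matrices of size $d^r$ by
$$M_j=\int_{T_j}t^{\otimes r}(t^{\otimes r})^{\top}d\mu(t),\qquad G_j=l_j^{2\alpha-2r}\sum_{k\in\Omega_j}|g_k|^2\,k^{\otimes r}(k^{\otimes r})^{\top}.$$
Then $P=\sum_{j\ge0}\operatorname{tr}M_j$ and $\operatorname{tr}G_j\le C$. Also
$$\operatorname{tr}(G_jM_i)=l_j^{2\alpha-2r}\sum_{k\in\Omega_j}|g_k|^2\int_{T_i}(k\cdot t)^{2r}d\mu(t).$$
Since $\operatorname{tr}M_j\le l_j^{-2r}\mu(T_j)$, inequalities (2.11) and (2.13) imply
$$\operatorname{tr}M_j\le C\operatorname{tr}(G_jM_j),\qquad\operatorname{tr}M_j\le CS\qquad(j\ge0). \tag{2.14}$$

Fix an integer $j_0$ with $2^{j_0}\ge4K$. If $i\ge j+j_0$, $k\in\Omega_j$ and $t\in T_i$, then $|k\cdot t|\le1/2$, and so $(k\cdot t)^{2r}\le\lambda_t(k)$. Thus (2.13) gives $\sum_{i\ge j+j_0}\operatorname{tr}(G_jM_i)\le CS$. Each of the $j_0$ terms with $j\le i<j+j_0$ is at most $\operatorname{tr}G_j\operatorname{tr}M_i\le CS$.

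Consequently, the matrix $H_j=S\cdot\mathrm{Id}+\sum_{i\ge j}M_i$ satisfies $\operatorname{tr}(G_jH_j)\le CS$. This implies $G_j\preceq CSH_j^{-1}$. By (2.14) and the concavity of $\log\det$,
$$\operatorname{tr}M_j\le CS\operatorname{tr}(H_j^{-1}M_j)\le CS(\log\det H_j-\log\det H_{j+1}).$$
This use of determinants is familiar from stochastic regression [11]. Since $H_j=S\cdot\mathrm{Id}$ for large $j$, summation gives $P/S\le Cd^r\log(1+P/S)$. Hence $P\le CS$.

*Step 4: conclusion.* We have $\Lambda''_k\le(2\pi|k|)^{2r}P$. By (2.4) with $q=2r$,
$$\Big(\sum_{k\in I}|\Lambda''_kg_k|^2\Big)^{1/2}\le CPm^{2r-\alpha}\le C\mathcal E .$$
On $I$ we have $g_k-f_k=\xi_k-\Lambda'_kg_k-\Lambda_k''g_k$. By the last bound and (2.12), each of the three terms has $\ell_2$-norm at most $C\mathcal E$. The other frequencies contribute at most $Cm^{-\alpha}$, by (2.4). □

Lemma 2.2 does not involve the operator. Consider the density model with any $A$ for which the $e_k$ lie in the domain of $Q$ and $\mathbb E|(Qe_k)(Y_1)|^2\le B|k|^{2\beta}$ for $k\ne0$. With $X_k=n^{-1}\sum_i(Qe_{-k})(Y_i)$ we get $\mathbb EZ(l)^2\le Cl^{2s}/n$. Bounding the supremum in $\mathcal E$ by a dyadic sum shows that (2.6) remains true whenever $\nu<4r$.

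We state the lower bounds for general $p$, since they are used again in Section 3.

**Lemma 2.3.** *Let $A$ be a convolution of degree $\beta$, let $2\le p\le\infty$, and fix $L'\in(0,L]$. Let $R$ be the maximal risk of $\hat f_N$ over the nonnegative elements of $\mathcal F_p(L')$.*

*(i) In both models, $R\ge cN^{-2\alpha}$, and every estimator has maximal risk at least $cn^{-2\alpha/\nu}$ over this set.*

*(ii) Assume either the white noise model with $p<\infty$, or the density model with $p=2$. Suppose that $\alpha+p(r-\alpha)<s$, and define $q$ and $m_*$ by*
$$q=2\alpha+p(r-\alpha),\qquad m_*^q=\sqrt n\,N^{\alpha+p(r-\alpha)-s}.$$
*Then $R\ge c\min\{1,m_*^{-2\alpha}\}$.*

*Proof.* (i) For the first bound take $f=1+cl^{-\alpha}\cos(2\pi lx_1)$ with $l=[N]+1$. For small $c$ this function is admissible by (2.2), and its nonconstant part is orthogonal to $V_N$.

The second bound is standard. Take a power of two $m\in[2m_n,4m_n]$. Tensor products of periodized Meyer wavelets [13] give $m^d$ orthonormal functions $\phi_i$, with frequencies in $\{cm\le|k|\le Cm\}$ and with $\sum_i|\phi_i|\le Cm^{d/2}$. For small $c$, the functions
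$$1+cm^{-\alpha-d/2}\sum_i\omega_i\phi_i,\qquad\omega_i\in\{0,1\},$$
exceed $1/2$ and lie in $\mathcal F_p(L')$, by (2.2). Changing one $\omega_i$ gives a Kullback–Leibler divergence of at most $Cnm^{-\nu}\le C$. Assouad's lemma [18, Theorem 2.12] yields the lower bound $cm^{-2\alpha}$.

(ii) Let $M\ge2$ be a large constant, to be fixed at the end. Below, $c$ and $C$ do not depend on $M$. Put $m=\lceil Mm_*\rceil$. It suffices to bound $R$ below by a multiple of $m^{-2\alpha}$. By (i), we may assume that $m\le N/M$ and $m\le m_n$. In particular, $N\ge M$.

Let $\zeta=\sum_{N/2<|k|\le N}\xi_ke_k$. For large $M$, the event
$$\Theta\le C,\qquad\|\zeta\|_2\ge cN^s/\sqrt n,\qquad\|\zeta\|_p\le CN^s/\sqrt n \tag{2.15}$$
has probability at least $1/2$. The first two conditions are controlled by (2.8) and (2.7). For $p=2$ the third follows from the first. In white noise it follows from Markov's inequality, since each $\zeta(x)$ is a centered Gaussian variable with variance at most $CN^{2s}/n$.

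Put $\varphi=2\varepsilon\sum_{i=1}^d\cos(2\pi mx_i)$, where $\varepsilon=cm^{-\alpha}$ is so small that $1\pm\varphi$ are admissible. Then $\varphi_k=\varepsilon$ on the set $J$ of its $2d$ frequencies. Let $X=\sum_{0<|k|\le N}X_ke_k$ be the data under $f=1+\varphi$. Define $X'$ as follows.

- In white noise, $X'=X-2\varphi$. It has the law of the data under $1-\varphi$.
- In the density model, $X'$ is obtained from $X$ by changing the signs of $X_k$ for $k\in J$.

Let $g$ and $g'$ be the $L_2$-projections of $X$ and $X'$ onto $\mathcal F^0\cap V_N$, so that $g=\hat f_N-1$. In the density model $p=2$, so this set is invariant under the sign change, and $g'_k=-g_k$ on $J$.

We claim that, on the event (2.15), $|g_k-g_k'|<\varepsilon$ for some $k\in J$. In white noise this implies $\|g-\varphi\|_2+\|g'+\varphi\|_2>\varepsilon$. In the density model it implies $\|g-\varphi\|_2>\varepsilon/2$. In either case $R\ge c\varepsilon^2$, as required.

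Suppose that (2.15) holds and the claim fails. Put $\bar g=(g+g')/2$ and $\bar X=(X+X')/2$. For $|t|\le1/(2m)$,
$$\|\Delta_t^r(g-g')\|_p\ge\varepsilon\max_i|2\sin\pi mt_i|^r\ge c(m|t|)^{r-\alpha}|t|^\alpha.$$
Clarkson's inequality gives
$$\|\Delta^r_t\bar g\|_p^p\le(L|t|^\alpha)^p-\|\Delta_t^r(g-g')/2\|_p^p.$$
Also $\bar g=S_{2N}\bar g$, so (2.3) gives $\|\Delta_t^r\bar g\|_p\le L|t|^\alpha/2$ for $|t|\le c/N$. Together these bounds show that
$$\|\Delta_t^r\bar g\|_p\le(1-\tau)L|t|^\alpha\quad\text{for }|t|\le\frac1{2m},\qquad\text{where }\tau=c(m/N)^{p(r-\alpha)}\le\frac12 .$$

By (2.2), $v=cN^{-\alpha}\zeta/\|\zeta\|_p$ lies in $\mathcal F^0$. Thus $\bar g+\tau v$ satisfies the constraints with $|t|\le1/(2m)$. Since $\|\Delta_t^rv\|_p\le CN^{-\alpha}$, it satisfies the other constraints up to the factor $1+\theta$, where $\theta=C\tau(m/N)^\alpha$. Hence
$$w=\frac{\bar g+\tau v}{1+\theta}\in\mathcal F^0\cap V_N.$$
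Adding the projection inequalities $\langle X-g,w-g\rangle\le0$ and $\langle X'-g',w-g'\rangle\le0$, we obtain
$$2\langle\bar X-\bar g,w-\bar g\rangle\le\tfrac12\langle X-X'-(g-g'),g-g'\rangle\le\tfrac18\|X-X'\|_2^2.$$
Here $\|X-X'\|_2\le2\|\varphi\|_2+2Z(m)\le Cm^{-\alpha}$, because $m\le m_n$. Therefore
$$\tau\langle\bar X-\bar g,v\rangle-\theta\langle\bar X-\bar g,\bar g\rangle\le Cm^{-2\alpha}. \tag{2.16}$$

Put $\rho=N^{s-\alpha}/\sqrt n=N^{-2\alpha}(N/m_*)^q$. The coefficients of $\bar X$ are the $\xi_k$, except that in the density model they vanish on $J$. By (2.15) and (2.4),
$$\langle\bar X-\bar g,v\rangle\ge c\rho-CN^{-2\alpha}.$$
Since $s>\alpha$, summation over $l=N,N/2,N/4,\dots$ gives
$$\langle\bar X-\bar g,\bar g\rangle\le\langle\bar X,\bar g\rangle\le C\sum_ll^{-\alpha}Z(l)\le C\rho.$$
So the left side of (2.16) is at least $\tau\rho\,[c-C(m_*/N)^q-C(m/N)^\alpha]$. For large $M$ the bracket exceeds $c/2$. But
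$$\tau\rho=cm^{-2\alpha}(m/m_*)^q\ge cM^qm^{-2\alpha},$$
which contradicts (2.16) once $M$ is large enough. □

The proof of Lemma 2.2 uses the fact that all the constraints are diagonal in one basis. The next theorem needs no such structure.

Let $V\subset L_2$ be a finite-dimensional subspace of the domain of $Q$, equipped with a norm $\|\cdot\|_0\ge\|\cdot\|_2$. Given seminorms $|\cdot|_u$, $0<u\le1$, on $V$, put
$$\mathcal F=\{g\in V:|g|_u\le1\text{ for all }u\},$$
and let $\hat f$ minimize $\gamma_n$ over $\mathcal F$. The true function $f$ need not belong to $V$.

**Theorem 2.4.** *Consider the white noise model. Let $B\ge1$, $0\le a<1$, $b>0$, $\kappa>0$ and $0<\eta<1$, and put $\psi_n=n^{-1/(2+2a+b)}$. Assume that:*

1. *$|g|_u\le B\|g\|_0/u$ for all $g\in V$ and all $u$.*
2. *For $0<\delta\le1$, the class $\mathcal F$ is covered by at most $\exp(B\delta^{-b})$ closed $\|\cdot\|_0$-balls of radius $\delta$ with centers in $\mathcal F$.*
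3. *$\|Qg\|_2\le B\|g\|_2^{1-a}$ for all $g\in\mathcal F$.*
4. *There is $\tilde f\in V$ with $\|\tilde f-f\|_2\le B\psi_n$ and $|\tilde f|_u\le\min\{1-\eta,\,B(u/\psi_n)^\kappa\}$ for all $u$.*
5. *$a+b/2<1+\kappa$.*

*Then $\mathbb E\|\hat f-f\|_2^2\le C\psi_n^2$. The constant $C$ depends only on $B,a,b,\kappa,\eta$, and in particular not on the dimension of $V$.*

The proof combines three known devices: convex combinations of localized sets [3], covering combined with Gaussian concentration [10], and the fact that the local width of a symmetric convex set is largest at its center [17]. The new step is to mix the best fits to the noise over a geometric sequence of radii. This leaves room for $\tilde f$ in every constraint and loses little of the fit.

*Proof.* Put $\xi(g)=n^{-1/2}\int Qg\,dW$, so that $\gamma_n(g)=\|g-f\|_2^2-2\xi(g)-\|f\|_2^2$. Define
$$\mathcal G(\delta)=\{g\in\mathcal F:\|g\|_0\le\delta\},\qquad w(\delta)=\mathbb E\max_{g\in\mathcal G(\delta)}\xi(g).$$
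If a nonempty set $\mathcal C\subset\mathcal F$ lies in a $\|\cdot\|_0$-ball of radius $\delta$, then $(\mathcal C-\mathcal C)/2\subset\mathcal G(\delta)$. The law of $\xi$ is symmetric, so
$$\mathbb E\sup_{\mathcal C}\xi=\mathbb E\sup_{(\mathcal C-\mathcal C)/2}\xi\le w(\delta). \tag{2.17}$$
We also use the following consequence of Gaussian concentration [2, Theorem 5.5 and Section 2.5]. If $\operatorname{Var}\xi(g)\le\sigma^2$ on bounded sets $\mathcal C_1,\dots,\mathcal C_M$, then
$$\mathbb E\max_i\sup_{\mathcal C_i}\xi\le\max_i\mathbb E\sup_{\mathcal C_i}\xi+\sigma\sqrt{2\log M}. \tag{2.18}$$

*Step 1: a competitor.* For $j\ge0$ put
$$\delta=\frac\eta{2B}\Big(\frac{1-\eta}B\Big)^{1/\kappa}\psi_n,\qquad\delta_j=2^{-j}\delta,\qquad\theta_j=(1-2^{-\kappa})2^{-j\kappa}.$$
Let $h_j$ maximize $\xi$ on $\mathcal G(\delta_j)$, and let $h=\sum_{j\ge0}\theta_jh_j$. Then $\|h\|_0\le\delta$.

We check that $\tilde f+h\in\mathcal F$. Given $u$, let $j\ge0$ be the smallest index with $B\delta_j\le\eta u$. By assumption 1, $|h_i|_u\le\eta$ for $i\ge j$. Since $\sum_{i\ge j}\theta_i=2^{-j\kappa}$,
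$$|h|_u\le1-(1-\eta)2^{-j\kappa}.$$
If $j=0$, this bound equals $\eta$. If $j\ge1$, then $2^{-j}>\eta u/(2B\delta)$, and the bound is at most $1-B(u/\psi_n)^\kappa$. In both cases assumption 4 gives $|\tilde f+h|_u\le1$.

*Step 2: its fit to the noise.* Cover $\mathcal G(\delta_{j-1})$ by balls of radius $\delta_j$. Assumptions 2 and 3, together with (2.17) and (2.18), give
$$0\le w(\delta_{j-1})-w(\delta_j)\le Cn^{-1/2}\delta_j^{1-a-b/2}\le C\psi_n^2\,2^{-j(1-a-b/2)}.$$
Summing by parts and using assumption 5, we get
$$w(\delta)-\mathbb E\xi(h)=\sum_{j\ge1}2^{-j\kappa}\big(w(\delta_{j-1})-w(\delta_j)\big)\le C\psi_n^2. \tag{2.19}$$

*Step 3: comparison.* Cover $\mathcal F$ by balls of radius $\delta$ as in assumption 2. Denote their centers by $g^{(i)}$ and their intersections with $\mathcal F$ by $\mathcal C_i$. Put
$$\Xi=\max_i\sup_{g\in\mathcal C_i}\xi(g-g^{(i)}).$$
Half the difference of two elements of $\mathcal F$ lies in $\mathcal F$. Hence, for $g,g'\in\mathcal F$, the standard deviation of $\xi(g-g')$ is at most $2Bn^{-1/2}\|g-g'\|_2^{1-a}$. Translating a set does not change the expected supremum of $\xi$, so (2.17) and (2.18) yield
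$$\mathbb E\,\Xi\le w(\delta)+C\psi_n^2. \tag{2.20}$$
Since $\tilde f\in\mathcal F$, we also have, for all $i$,
$$\xi(g^{(i)}-\tilde f)\le2Bn^{-1/2}\Gamma\,\|g^{(i)}-\tilde f\|_2^{1-a}.$$
Here $\Gamma$ is the largest modulus of at most $\exp(B\delta^{-b})$ standard normal variables, so that $\mathbb E\Gamma^2\le C\psi_n^{-b}$.

Choose $i$ with $\hat f\in\mathcal C_i$. Then $\|g^{(i)}-\tilde f\|_2\le\|\hat f-f\|_2+C\psi_n$. The inequality $\gamma_n(\hat f)\le\gamma_n(\tilde f+h)$ and Young's inequality give
$$\begin{aligned}\|\hat f-f\|_2^2&\le\|\tilde f+h-f\|_2^2+2\Xi+2\xi(g^{(i)}-\tilde f)-2\xi(h)\\&\le\tfrac12\|\hat f-f\|_2^2+C\psi_n^2+C(\Gamma^2/n)^{1/(1+a)}+2\big(\Xi-\xi(h)\big).\end{aligned}$$
By Jensen's inequality, $\mathbb E(\Gamma^2/n)^{1/(1+a)}\le C\psi_n^2$. The quantity $w(\delta)$, which may be arbitrarily large, cancels when (2.19) and (2.20) are added. Thus $\mathbb E(\Xi-\xi(h))\le C\psi_n^2$, and the theorem follows. □

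## 3. FUNCTION CLASSES SATISFYING THE ASSUMPTIONS

We apply Theorem 2.4 to the Besov balls with $p\ge2$.

**Proposition 3.1.** *Consider the white noise model. Assume that $Q$ is defined on trigonometric polynomials and that $\|Qv\|_2^2\le C\sum_k|k|^{2\beta}|v_k|^2$ for those with mean zero. Let $2\le p\le\infty$, $0\le\beta<\alpha<r$ and $0<L'<L$. If $r>\beta+d/2$, then the minimizer $\hat f_N$ over $\mathcal F_p(L)\cap V_N$ satisfies*
$$\sup_{N\ge m_n}\ \sup_{f\in\mathcal F_p(L')}\mathbb E\|\hat f_N-f\|_2^2\le Cn^{-2\alpha/\nu}.$$
*For a convolution of degree $\beta$, this is the minimax rate over $\mathcal F_p(L')$.*

*Proof.* Subtract the constant $1$ from all functions, and write $v=f-1$. Let $V$ consist of the mean-zero elements of $V_N$. Take $\|\cdot\|_0=\|\cdot\|_p$ and
$$|g|_u=\sup\Big\{\frac{\|\Delta_t^rg\|_p}{L|t|^\alpha}:\ |t|=\sqrt d\,u^{1/\alpha}\Big\}.$$
Then $\mathcal F=\mathcal F^0\cap V_N$. Put $a=\beta/\alpha$, $b=d/\alpha$ and $\kappa=(r-\alpha)/\alpha$, so that $\psi_n=m_n^{-\alpha}$. Assumption 5 is exactly the condition $r>\beta+d/2$.

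Assumption 1 follows from $\|\Delta_t^rg\|_p\le2^r\|g\|_p$. Assumption 2 follows from the classical bound $C\delta^{-d/\alpha}$ for the $L_p$-entropy of $\mathcal F^0$, which is a consequence of (2.3) and [12]. For $g\in\mathcal F$ and $l>0$, inequality (2.4) and $\alpha>\beta$ give
$$\sum_k|k|^{2\beta}|g_k|^2\le l^{2\beta}\|g\|_2^2+Cl^{2\beta-2\alpha}.$$
The choice $l=\|g\|_2^{-1/\alpha}$ yields assumption 3.

For assumption 4, write $L'=(1-2\eta)L$ and put
$$\tilde f=\frac1J\sum_{i=1}^JS_{2^{-i}m_n}v\ \in V.$$
By (2.3), for every $l>0$,
$$\frac{\|\Delta_t^rS_lv\|_p}{L|t|^\alpha}\le\min\big\{C(l|t|)^{r-\alpha},\ 1-2\eta+C(l|t|)^{-\alpha}\big\}. \tag{3.1}$$
The sum of $\min\{(l|t|)^{r-\alpha},(l|t|)^{-\alpha}\}$ over $l=2^{-i}m_n$ is bounded uniformly in $t$ and $n$. Hence $|\tilde f|_u\le1-2\eta+C/J$, which is at most $1-\eta$ for a large fixed $J$. The first bound in (3.1) gives $|\tilde f|_u\le C(u/\psi_n)^\kappa$. Finally, $\|\tilde f-v\|_2\le C2^{J\alpha}\psi_n$ by (2.3).

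None of the constants depends on $N$, so Theorem 2.4 gives the upper bound. The last assertion follows from Lemma 2.3(i). □

For finite $p$, the value $\beta+d/2$ in the condition on $r$ cannot be lowered if all $\alpha\in(\beta,r)$ are to be covered.

**Proposition 3.2.** *Consider the white noise model with a convolution of degree $\beta$. Let $2\le p<\infty$, $0<L'\le L$ and $r<\beta+d/2$. Let $\alpha<r$ be so close to $r$ that*
$$\vartheta=\beta+d/2-r-(p-1)(r-\alpha)>0.$$
*Then $\sup_{f\in\mathcal F_p(L')}\mathbb E\|\hat f_N-f\|_2^2\ge c>0$ for all $n$ and all $N\ge n^{1/(2\vartheta)}$.*

*Proof.* We have $\vartheta=s-\alpha-p(r-\alpha)$. Thus Lemma 2.3(ii) applies, with $m_*^q=\sqrt n\,N^{-\vartheta}\le1$. □

As an example, take $d=1$, $p=2$ and the customary order $r=[\alpha]+1$, and let the observations be contaminated with additive errors modulo one. Theorem 2.1 gives the following ranges.

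| Errors | $\beta$ | Entropy condition (1.1) | Rate-minimax uniformly in $N\ge m_n$ exactly when |
|---|---|---|---|
| none | $0$ | $\alpha>1/2$ | $\alpha>0$ |
| exponential | $1$ | $\alpha>3/2$ | $\alpha\le1/2$ or $\alpha\ge1$ |
| Laplace | $2$ | $\alpha>5/2$ | $1\le\alpha\le3/2$ or $\alpha\ge2$ |

Dense minimization can thus succeed on a rough class and fail on a smoother one. Every failure in the table disappears when the ball is defined by differences of a sufficiently high order.

For $p>2$ our results are less complete. They do not cover the density model, the range $\alpha\le\beta$ in the upper bound, or functions on the boundary of the ball. They also leave a gap between Propositions 3.1 and 3.2. We do not know whether (1.2) remains the exact threshold for $2<p<\infty$.
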